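# The Exact Dimension Factor in the Sample Complexity of Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaur et al. (2025) train a flow matching model by stochastic gradient descent (SGD) on data in $[0,1]^d$. Under a Polyak–Łojasiewicz (PL) condition, their bound asks for a multiple of $d^2\epsilon^{-4}\log(1/\delta)$ samples to reach excess velocity error $\epsilon^2$. We find the optimal form of this bound, up to a constant factor, jointly in $d$, $\epsilon$ and $\delta$. Consider models with $k\le d$ parameters, at small $\epsilon$ and constant confidence; larger models behave like $k=d$. For gradient methods with one noise draw per data point, the sample complexity is $\Theta(\sqrt{kd\log(ed/k)}\,\epsilon^{-2})$. The lower bound covers SGD, multi-pass methods and empirical risk minimization. For unrestricted estimators, it is $\Theta(k\log(ed/k)\,\epsilon^{-2})$. Thus one parameter costs a factor $\sqrt{d\log d}$ when learned from gradients, and $\log d$ when learned from the data directly. The upper bounds rest on distribution-free inequalities for the label noise. The lower bounds use error-correcting codes whose decoding thresholds are spread along the probability path.

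## 1 Introduction

Flow matching (Lipman et al., 2023) fits a velocity field by least squares. Each label is obtained by mixing a data point with Gaussian noise at a random time. Gaur et al. (2025) study this regression without assuming access to an empirical risk minimizer (ERM). Their data lie in $[0,1]^d$, their population loss is smooth and PL, and their model is Lipschitz in its parameters. SGD uses one data point and one noise draw per step. For a network of width $W$ and depth $D$, their main theorem asks for

$$n\gtrsim W^{2D-2}\,d^2\,\epsilon^{-4}\log(2/\delta)$$

samples to bring the squared velocity error within $\epsilon^2$ of the approximation error.

The exponent of $\epsilon$ is easy to improve in expectation, since SGD under the PL condition has excess loss $O(\sigma^2/n)$ (Karimi et al., 2016). The dimension then enters through the gradient variance $\sigma^2$. Both papers treat $\sigma^2$ as a given constant, but in flow matching it is determined by the data and the path. The label noise can have total variance of order $d$, and for multimodal data it can concentrate in one direction. This leads to our question.

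*How does the sample complexity depend on the dimension under these assumptions, and how much of that dependence is caused by using one noise draw per data point?*

We answer both parts. The table gives $\epsilon^2$ times the minimax sample complexity, up to constants, when the bound on the approximation error is a positive constant and $\epsilon$ is small.

| Model | Gradients, one draw per point | Unrestricted use of the data |
|---|---|---|
| Any number of parameters | $d+\sqrt{d\log d}\,\log\frac1\delta$ | $d+\log d\,\log\frac1\delta$ |
| One parameter | $\sqrt{d\log d}\,\log\frac1\delta$ | $\log d\,\log\frac1\delta$ |

Our contributions are the following.

- **The worst-case gradient variance.** For every data law on the cube, the label noise contributes $O(\sqrt{kd\log(ed/k)})$ to the gradient variance of a $k$-parameter model. Only $O(k\log(ed/k))$ of this is due to the data point. Both orders are attained.
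- **Matching sample complexity bounds.** Theorem 4.1 determines the minimax rate, including its logarithms, for every $k$ and every number of draws per point.
- **Robustness of the lower bound.** SGD pays the full factor $\sqrt{kd\log(ed/k)}$ even with zero approximation error. Every one-draw gradient method pays $\sqrt{kd}$ even if it changes the law of the training times and accepts any constant multiple of the approximation error.

### 1.1 Related Work

**Sample complexity of flow matching.** The revised paper of Gaur et al. (2026) treats multi-pass SGD on stored draws and obtains $\widetilde O(\epsilon^{-4})$. Sahoo et al. (2026) obtain $\widetilde O(\epsilon^{-2})$ for ERM, with a factor depending on the parameter count and the Lipschitz constant of the loss. The exponent $2$ is therefore known, and our contribution is the factor in front of it. Gao and Jiao (2026a) separate data fluctuations from draw fluctuations, as we do. They give a sufficient number of draws for nonparametric rates in fixed dimension.

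**Label noise and posterior covariance.** Helbling et al. (2026) show that the total label variance is $\Omega(d)$ in a Gaussian model. Hao and Ji (2026) bound the label covariance in operator norm for data with latent structure. Our upper bounds use the covariance identity of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022), which Benton et al. (2024b) applied to diffusion samplers.

The closest technical work is Gao and Jiao (2026b). They exhibit codebooks whose posterior covariance has norm of order $d$ for an expected time of order $1/d$. Their Section 1.2 describes related constructions of Xun and Price and of Wang and Zhang. It also describes a bound of Chen et al. on the integrated Frobenius norm of the covariance, which uses the same idea as the first half of our Lemma 4.4. Our Lemma D.2 is a version of these occupation bounds. The spikes of one such codebook add only a constant to the time average. We combine many small codes over many scales to make that average extremal, and then use them to hide a signal from every gradient method.

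**Statistical tools.** Gradient descent with a robust mean estimator follows Prasad et al. (2020). Reducing stochastic optimization to testing biased coins follows Agarwal et al. (2012). The inequalities of Fano, Pinsker, Assouad and Bretagnolle–Huber can be found in Tsybakov (2009, Chapter 2).

## 2 Preliminaries and Problem Formulation

**Gaussian probability path.** Let $z\sim\pi_1$ be a data point in $[0,1]^d$. A *draw* is a pair $t\sim U[0,1]$, $\xi\sim\mathcal N(0,I_d)$, with $z,t,\xi$ independent. It gives the input, label and true velocity

$$x=tz+(1-t)\xi,\qquad y=\frac{z-x}{1-t},\qquad v(x,t)=\mathbb E[y\mid x,t].$$

The label noise is

$$r=y-v(x,t)=\frac{z-\mathbb E[z\mid x,t]}{1-t}.$$

We write $\lambda=t/(1-t)$, so that $x/(1-t)=\lambda z+\xi$ and $dt=(1-t)^2\,d\lambda$.

A model is a family of fields $u^\theta(x,t)$ with $\theta\in\mathbb R^p$. Its losses are

$$\ell(\theta)=\|u^\theta(x,t)-y\|^2,\qquad \mathcal L(\theta)=\mathbb E\|u^\theta(x,t)-v(x,t)\|^2,\qquad \mathcal L^*=\inf_\theta\mathcal L(\theta).$$

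The functions $\mathbb E\ell$ and $\mathcal L$ differ by a constant. Gaur et al. (2025) also list $z$ as a network input. A sampler has no data point to supply, so we omit this input, as their revised paper does.

**Relation to Wasserstein distance.** Suppose the true and learned flows are unique and continuously differentiable, and $u^\theta$ is differentiable and $L_t$-Lipschitz in $x$. Then the generated law satisfies $W_2(\hat\pi_1,\pi_1)\le\exp(\int_0^1L_t\,dt)\sqrt{\mathcal L(\theta)}$ (Benton et al., 2024a, Theorem 1). Our upper bounds transfer to $W_2$ in this way, as do those of Gaur et al. Our lower bounds concern $\mathcal L$.

**A result from Lugosi and Mendelson (2019, Theorem 1).** There is an absolute constant $C$ with the following property. For each $\delta\in(0,1)$ and $n\ge C\log(2/\delta)$, there is an estimator $\widehat G$ such that, given $n$ independent copies of any random vector $G$ with covariance $\Sigma$,

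$$\|\widehat G-\mathbb EG\|^2\le C\,\frac{\operatorname{tr}\Sigma+\|\Sigma\|_{\rm op}\log(2/\delta)}{n}\tag{1}$$

with probability at least $1-\delta$.

**Problem statement.** Take $n$ independent data points and $m$ independent draws for each. An *$m$-draw learner* is shown, for every draw, the time $t$ and the whole map $\theta\mapsto\nabla\ell(\theta)$. It knows the model, may randomize, and has unlimited computing power. The case $m=1$ includes one-pass SGD, multi-pass gradient methods on the stored draws, and ERM. We write $m=\infty$ for a learner that is shown the data points themselves.

The learner must output $\hat\theta$ with

$$\mathcal L(\hat\theta)\le\mathcal L^*+\epsilon^2\quad\text{with probability at least }1-\delta.\tag{2}$$

This is the velocity guarantee of Gaur et al., with the approximation error set to its smallest admissible value. Let $n_m^*$ be the least $n$ such that, for every model, some $m$-draw learner achieves (2) for every $\pi_1$ satisfying the assumptions below.

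## 3 Our Approach

Let $J=\partial_\theta u^\theta(x,t)\in\mathbb R^{d\times p}$. We split a stochastic gradient into three terms:

$$\tfrac12\nabla\ell(\theta)=\underbrace{J^\top(u^\theta-v)}_{\text{misfit}}-\underbrace{\mathbb E[J^\top r\mid z]}_{\text{data noise}}-\underbrace{\big(J^\top r-\mathbb E[J^\top r\mid z]\big)}_{\text{draw noise}}.\tag{3}$$

Averaging over $m$ draws divides the variance of the last term by $m$ and leaves the middle term unchanged. We find the worst-case size of each and show that no learner avoids either.

**Assumption 3.1 (PL condition).** For all $\theta$, $\frac12\|\nabla\mathcal L(\theta)\|^2\ge\mu(\mathcal L(\theta)-\mathcal L^*)$.

**Assumption 3.2 (Smoothness).** The gradient $\nabla\mathcal L$ is $\beta$-Lipschitz, where $\beta\ge\mu$.

**Assumption 3.3 (Approximation error).** We have $\mathcal L^*\le\epsilon_{\rm approx}\le1$. A given initial point satisfies $\mathcal L(\theta_0)-\mathcal L^*\le1$.

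**Assumption 3.4 (Lipschitz parameterization).** The model is continuously differentiable in $\theta$. Everywhere, $\|J\|_{\rm op}\le L$ and $\|J\|_F^2\le kL^2$, where $k\in\{1,\dots,d\}$.

The Frobenius bound holds automatically with $k=\min\{p,d\}$, so it adds no restriction. Like Gaur et al., we treat $\mu,\beta,L$ and the initial gap as constants. We assume neither a variance bound nor a particular architecture. We also omit their regularity condition on the flows, which serves only the Wasserstein step.

## 4 Theoretical Results

With the convention $1/\infty=0$, define

$$\Lambda_k=\log\Big(e+\min\Big\{\frac dk,\frac{\epsilon_{\rm approx}}{\epsilon^2}\Big\}\Big),\qquad \Psi_k=k\Lambda_k+\frac{\sqrt{kd\,\Lambda_k}}{m}.$$

**Theorem 4.1 (Minimax sample complexity).** Let $\epsilon\in(0,1)$, $\delta\in(0,1/8]$ and $m\in\{1,2,\dots,\infty\}$.

(i) There is a constant $C=C(\mu,\beta,L)$ such that

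$$n_m^*\le C\,\frac{\Psi_k+\Psi_1\log(1/\delta)}{\epsilon^2}.$$

(ii) There are absolute constants $c,C_0>0$ such that, if $L^2\ge C_0\mu$, $d\ge C_0$ and $\epsilon_{\rm approx}\ge C_0\epsilon^2$, then

$$n_m^*\ge c\,\frac{\Psi_k+\Psi_1\log(1/\delta)}{\epsilon^2}.$$

The lower bound holds for absolutely continuous data and for models that are affine in at most $k$ parameters, with $\nabla^2\mathcal L=\mu I$.

For $m=1$ we have $\Psi_k\asymp\sqrt{kd\Lambda_k}$, and for $m=\infty$ we have $\Psi_k=k\Lambda_k$. Taking $\epsilon^2\le\epsilon_{\rm approx}/d$ gives the table in Section 1. At constant confidence, a fresh draw is as useful as a fresh data point until $m$ reaches order $\sqrt{d/(k\Lambda_k)}$.

The next result treats the algorithm of Gaur et al. itself.

**Theorem 4.2 (SGD).** Let $\theta_{i+1}=\theta_i-\eta_i\nabla\ell_i(\theta_i)$, with $\eta_i=\alpha/(i+\gamma)$ and a fresh data point and draw at each step. Put $\Phi=\sqrt{kd\log(e+d/k)}$.

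(i) For suitable $\alpha,\gamma,C$ depending only on $\mu,\beta,L$, we have $\mathbb E\mathcal L(\theta_n)-\mathcal L^*\le C\Phi/n$.

(ii) If $L^2\ge C_0\mu$ and $d\ge C_0$, there is an instance with $\mathcal L^*=0$ on which $\lim_n n\,\mathbb E\mathcal L(\theta_n)\ge c\Phi$ for all $\alpha>1/\mu$ and $\gamma>0$.

The factor $\sqrt{kd}$ does not depend on uniform training times or on the coefficient $1$ in front of $\mathcal L^*$ in (2).

**Theorem 4.3 (Weaker guarantees and other time schedules).** For every $K\ge2$ there is a constant $C_K$ with the following property. Let $L^2\ge C_K\mu$, $d\ge C_K$, $\epsilon\le1/C_K$ and $\epsilon_{\rm approx}=\epsilon^2$. There is a model for which any $m$-draw learner that guarantees $\mathcal L(\hat\theta)\le K\epsilon^2$ with probability $7/8$ needs

$$n\ge\frac{k+\sqrt{kd}/m}{C_K\,\epsilon^2}.$$

This remains true if the training times follow any other law on $[0,1)$.

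This matches Theorem 4.1(i), since $\Lambda_k$ is constant here. The proofs rest on two lemmas.

**Lemma 4.4 (Label noise).** Let $\pi_1$ be any law on $[0,1]^d$, and let $J(x,t)$ satisfy the bounds in Assumption 3.4. For $A\in[1,\infty]$, put $T=\{t:1/A\le\lambda\le A\}$ and $B=\min\{A,\sqrt{d/k}\}$. Then

$$\mathbb E\|\mathbf 1_TJ^\top r\|^2\le L^2\sqrt{kd}\,\Big(\tfrac54+\tfrac12\sqrt{\log B}\Big),\tag{4}$$

$$\mathbb E\big\|\mathbb E[\mathbf 1_TJ^\top r\mid z]\big\|^2\le L^2k\Big(\tfrac12+\log(1+B)\Big).\tag{5}$$

**Proof Outline.** Posterior means are martingales in the signal-to-noise ratio, and their quadratic variations are integrals of squared posterior covariances. A large covariance therefore uses up the available variance quickly. Applying this to $z$ gives (4). Applying it to the data noise itself gives (5). Appendix A has the proof.

**Lemma 4.5 (Hard instance).** Let $Q\ge1$ be an integer and let $M\ge2^{Q+3}$ be a power of two. On a unit cube of dimension less than $1025QM^2$, there are absolutely continuous laws $P_\kappa$, $|\kappa|\le1/2$, with velocities $v_\kappa$. There is also a smooth field $g$ with $\|g\|\le1$ such that the following hold, with absolute constants $c,C>0$.

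(a) $H=\mathbb E_\kappa\|g\|^2$ does not depend on $\kappa$, and $H\ge c$.

(b) $\mathbb E_\kappa\langle g,v_\kappa-v_0\rangle=\kappa\Gamma$ for a number $\Gamma\ge cQ$ that does not depend on $\kappa$.

(c) $\mathbb E_\kappa\|v_\kappa-v_0\|^2\le2^{Q+1}\kappa^2$.

(d) $\mathbb E_0\langle g,y-v_0\rangle^2\ge cQM$.

(e) Record $(t,\|g\|,\langle g,y-v_0\rangle)$ for each of $m$ draws from one data point. The Kullback–Leibler divergence between the laws of this record under $\kappa$ and $-\kappa$ is at most $C\kappa^2Q\min\{1,m/M\}$. Also, $\mathrm{KL}(P_\kappa\|P_{-\kappa})\le C\kappa^2Q$.

**Proof Outline.** The data contain $Q$ biased signs, which become visible at $Q$ different time scales. They also contain codewords. At a typical time in each scale, there is a constant probability that some codeword is almost, but not quite, decoded. The label noise along that codeword is then large. The field $g$ rotates between the sign's direction and the codeword's direction through a Gaussian angle. Flipping the sign has the same effect on the gradient as slightly shifting this angle. Appendix B has the proof.

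Theorem 4.1(i) follows by inserting Lemma 4.4 and (1) into gradient descent. For part (ii), we place $k$ copies of Lemma 4.5 side by side, with $Q\asymp\Lambda_k$ and $M\asymp\sqrt{d/(kQ)}$. The learner must detect biases of order $\epsilon/(Q\sqrt k)$. By (e), this takes order $kQ(1+M/m)\epsilon^{-2}$ samples. Appendix C gives the details for all three theorems.

## 5 Conclusion

The factor $d^2\epsilon^{-4}\log(1/\delta)$ in the velocity bound of Gaur et al. can be improved to $(d+\sqrt{d\log d}\,\log(1/\delta))\epsilon^{-2}$, and no further with one draw per data point. When few parameters are trained, most of the remaining cost comes from the draws and disappears if the data are noised repeatedly.

We have not optimized the dependence on $\mu,\beta,L$. Our hard models add a trainable linear layer to a fixed field that is smooth for $t<1$, so the lower bounds apply to the assumptions rather than to a prescribed architecture. When $\mathcal L^*$ is exactly zero, we prove the lower bound only for SGD. Whether other one-draw learners must pay $\sqrt{kd}$ in that case remains open.

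# Appendix

We write $\mathbb E^\lambda$ and $\operatorname{Cov}^\lambda$ for posterior moments given $\lambda z+\xi$. The constants $c,C$ may change from line to line and are absolute unless stated otherwise.

## A Proof of Lemma 4.4

Put $\Sigma_\lambda=\operatorname{Cov}^\lambda(z)$. Compare the posterior mean with the estimators $\frac12\mathbf 1$ and $z+\xi/\lambda$, and apply Lemma D.1 with $h=z$. This gives

$$\mathbb E\operatorname{tr}\Sigma_\lambda\le\min\Big\{\frac d4,\frac d{\lambda^2}\Big\},\qquad\int_0^\infty2\lambda\,\mathbb E\|\Sigma_\lambda\|_F^2\,d\lambda\le\frac d4.\tag{6}$$

**Proof of (4).** Changing variables from $t$ to $\lambda$,

$$\mathbb E\|\mathbf 1_TJ^\top r\|^2=\int_{1/A}^A\mathbb E\langle JJ^\top,\Sigma_\lambda\rangle\,d\lambda .$$

We have $\|JJ^\top\|_F\le L^2\sqrt k$. By Cauchy–Schwarz and (6), the interval $[1/B,B]$ contributes at most

$$L^2\sqrt k\,\Big(\frac d4\Big)^{1/2}\Big(\int_{1/B}^B\frac{d\lambda}{2\lambda}\Big)^{1/2}=\tfrac12L^2\sqrt{kd\log B}.$$

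The rest of the range is nonempty only if $B=\sqrt{d/k}$. There we use $\langle JJ^\top,\Sigma_\lambda\rangle\le L^2\operatorname{tr}\Sigma_\lambda$. By (6), it contributes at most $L^2(\frac d{4B}+\frac dB)=\frac54L^2\sqrt{kd}$.

**Proof of (5).** Let $h=\mathbb E[\mathbf 1_TJ^\top r\mid z]$, and write $\|h\|_2^2=\mathbb E\|h\|^2$. This is finite by (4). Since $h$ is a function of $z$,

$$\|h\|_2^2=\mathbb E[\mathbf 1_T\langle Jh,r\rangle]=\int_{1/A}^A\mathbb E\langle Jh,z-\mathbb E^\lambda z\rangle\,\frac{d\lambda}{1+\lambda}.$$

The expectation inside the integral equals $\mathbb E\langle J,\operatorname{Cov}^\lambda(z,h)\rangle$. By Cauchy–Schwarz and Lemma D.1, the range $\lambda\ge1/B$ contributes at most

$$L\sqrt k\,\|h\|_2\Big(\int_{1/B}^\infty\frac{d\lambda}{2\lambda(1+\lambda)^2}\Big)^{1/2}\le L\sqrt k\,\|h\|_2\sqrt{\tfrac12\log(1+B)}.$$

The range $\lambda<1/B$ is nonempty only if $B=\sqrt{d/k}$. By (6), the integrand there is at most $\frac12L\sqrt d\,\|h\|_2$. This range therefore contributes at most $\frac12L\sqrt k\,\|h\|_2$. Add the two contributions, divide by $\|h\|_2$ if it is nonzero, and square. ∎

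## B Proof of Lemma 4.5

**The data.** The law $P_\kappa$ is a product of the following blocks.

1. A *phase coordinate* $z_0\sim U[0,1]$.

2. For each level $j=1,\dots,Q$, a *signal block* in $\mathbb R^{4^j}$, equal to
$$\tfrac12\mathbf 1+2^{j-2}\sigma_j\rho_je_j+z_j^\perp .$$
Here $e_j=2^{-j}\mathbf 1$ is a unit vector, $\sigma_j=\pm1$ has mean $\kappa$, and $\rho_j\sim U[\frac12,1]$. The vector $z_j^\perp$ is uniform on the ball of radius $\frac14$ in $e_j^\perp$. These variables are independent.

3. For each level $j$, a collection of $b_j=2^{-j}M$ *code blocks* of dimension $N_j=2^{j+10}M$. Each equals $\frac12\mathbf 1+\nu\zeta$, where $\zeta$ is the vector of Lemma D.2 with parameters $(b_j,N_j)$. Each has its own amplitude $\nu\in[2^{-7},2^{-2}]$, chosen below.

Every block has a density and lies in its unit cube. The total dimension is $1+\sum_j4^j+1024QM^2<1025QM^2$. By independence, the velocity acts block by block. Only its components along the $e_j$ depend on $\kappa$.

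**The amplitudes.** Let $I_j=\{t:2^{-j}<\lambda<2^{1-j}\}$. These disjoint intervals lie in $(0,\frac12)$, and $2^{-j-2}\le|I_j|\le2^{-j}$.

In a code block, observing $x$ is equivalent to observing $\nu\lambda\zeta+\xi$. In the terminology of Lemma D.2, the block is undecided with probability $f(\nu\lambda)$. At level $j$, we have $\lambda_*=2^{-j-5}$.

For the moment, choose the amplitudes independently, with $\log\nu$ uniform on its range. For $t\in I_j$, the range of $\nu\lambda$ contains $[\lambda_*/2,8\lambda_*]$. By Lemma D.2(a), each block of level $j$ is then undecided with probability at least $c/b_j$, independently of the others. So at least one is undecided with probability at least $1-e^{-c}$. After integrating over $t$, we can fix the amplitudes so that, for every $j$,

$$\mathbb P(t\in I_j\text{ and some block of level }j\text{ is undecided})\ge c\,2^{-j}.$$

**The field.** Let $\iota$ range over triples consisting of a level $j$, a code block of that level, and a codeword $\mathbf c$. Let $w_\iota$ be the unit vector $\mathbf c/\sqrt{N_j}$ placed in that block. Let $O_\iota$ be the set where $t\in I_j$ and that block is undecided with leader $\mathbf c$. It is an open set in the variables consisting of $t$ and the code coordinates of $x$.

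Make these finitely many sets disjoint and apply inner regularity. This gives disjoint compact subsets of the $O_\iota$ that retain half of the probability above at each level. Choose smooth functions $\chi_\iota\in[0,1]$ that equal $1$ on these compact sets and have disjoint supports inside the $O_\iota$. Put $\chi=\sum_\iota\chi_\iota$ and

$$g(x,t)=\sum_\iota\chi_\iota\,\big(\cos(x_0)\,e_{j(\iota)}+\sin(x_0)\,w_\iota\big).$$

Then $\|g\|=\chi\le1$, and

$$\mathbb P(t\in I_j,\ \chi=1)\ge c\,2^{-j}.\tag{7}$$

Where $\chi_\iota>0$, we have

$$\langle g,y-v_0\rangle=\chi\,(S\cos x_0+R\sin x_0),\tag{8}$$

with

$$S=\frac{2^{j-2}}{1-t}\big(\sigma_j\rho_j-\mathbb E_0[\sigma_j\rho_j\mid x,t]\big),\qquad R=\langle w_\iota,y-v_0\rangle .$$

Since $t<\frac12$, and by Lemma D.2(b),

$$|S|\le2^j,\qquad|R|\ge\nu\sqrt{N_j}/64\ge2^{-8}\sqrt{2^jM}.\tag{9}$$

**Proof of (a).** The law of $\chi$ does not depend on $\kappa$. Apply (7) with $j=1$.

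**Proof of (b).** The quantity in (b) is the mean of (8) under $P_\kappa$. The variable $R$ is centered given $(x,t)$, so its term vanishes. Given $t\in I_j$, the variables $\chi$, $x_0$ and $S$ are independent, and

$$\mathbb E[\cos x_0\mid t]=e^{-(1-t)^2/2}\,\mathbb E[\cos(tz_0)\mid t]\ge e^{-1/2}\cos\tfrac12>\tfrac12.$$

The likelihood ratio of signal block $j$ with respect to $\kappa=0$ is $1+\kappa\sigma_j$. Hence

$$\mathbb E_\kappa[S\mid t]=\kappa\,\frac{2^{j-2}}{1-t}\,\mathbb E_0\operatorname{Cov}^\lambda(\sigma_j,\sigma_j\rho_j),$$

where posterior moments are taken under $P_0$.

Let $q$ be the posterior probability of $\sigma_j=1$. The covariance equals $2q(1-q)$ times the sum of the posterior means of $\rho_j$ given the two signs. Since $\rho_j\ge\frac12$, it is at least $2q(1-q)=\frac12(1-(\mathbb E^\lambda\sigma_j)^2)$.

At every noise level, $\|\operatorname{Cov}^\lambda(\sigma_j,z)\|\le2^{j-2}$. Lemma D.1 therefore gives $\mathbb E_0(\mathbb E^\lambda\sigma_j)^2\le\lambda^24^{j-2}\le\frac14$ on $I_j$. So the coefficient of $\kappa$ in $\mathbb E_\kappa[S\mid t]$ is at least $\frac38\,2^{j-2}$. By (7), each level contributes at least a constant to $\Gamma$.

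**Proof of (c).** In signal block $j$, Bayes' formula gives

$$v_\kappa-v_0=\frac{\kappa\operatorname{Cov}^\lambda(z,\sigma_j)}{(1-t)(1+\kappa\,\mathbb E^\lambda\sigma_j)}.\tag{10}$$

The observation in this block has likelihood ratio $1+\kappa\,\mathbb E^\lambda\sigma_j\ge\frac12$. The block therefore contributes at most

$$2\kappa^2\int_0^\infty\mathbb E_0\|\operatorname{Cov}^\lambda(z,\sigma_j)\|^2\,d\lambda.$$

The integral over $\lambda\le2^{2-j}$ is at most $2^{j-2}$, by the pointwise bound on the covariance. The remaining integral is at most $2^{j-3}$, by Lemma D.1. Summing $3\kappa^22^{j-2}$ over $j$ proves (c).

**Proof of (d).** Under $P_0$, the variables $S$ and $R$ are centered and independent given $(x,t)$. The second moment of (8) is thus at least $\mathbb E_0[\chi^2R^2\sin^2x_0]$. For $t<\frac12$, we have $\mathbb E[\sin^2x_0\mid t]\ge\frac12(1-e^{-1/2})$. By (7) and (9), each level contributes at least $cM$.

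**Proof of (e).** Denote the draws by $(t_i,\xi_i)$. Let $\mathcal G$ be generated by the times, the code blocks and their noises, $z_0$, all $\rho_j$, and all products $\sigma_j\langle e_j,\xi_i\rangle$. By Gaussian symmetry, these variables are independent of the signs and of the phase noises $\xi_{i,0}$. Their law does not depend on $\kappa$. Revealing $\mathcal G$ can only increase the divergence.

For every draw, $t$ and the $\chi_\iota$ are $\mathcal G$-measurable. A draw with $\chi=0$ reveals nothing more. Consider a draw with $\chi_\iota>0$, at level $j$. Then $R$ is $\mathcal G$-measurable. The posterior mean $\mathbb E_0[\sigma_j\rho_j\mid x,t]$ is an odd function of

$$\lambda2^{j-2}\sigma_j\rho_j+\langle e_j,\xi\rangle=\sigma_j\big(\lambda2^{j-2}\rho_j+\sigma_j\langle e_j,\xi\rangle\big).$$

Hence $S=\sigma_jS'$ for a $\mathcal G$-measurable $S'$. With $\psi=\arctan(S'/R)$,

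$$S\cos x_0+R\sin x_0=\frac R{\cos\psi}\,\sin(x_0+\sigma_j\psi).\tag{11}$$

Since $x_0=tz_0+(1-t)\xi_0$, this is a function of $\mathcal G$ and $\xi_0+\sigma_j\psi/(1-t)$.

Let $\omega_j$ list the values $\psi/(1-t)$ over all draws with $t\in I_j$ and $\chi>0$. Given $\mathcal G$, the record is a function of $Q$ independent vectors of the form $\sigma_j\omega_j+\mathcal N(0,I)$. By (9), each entry of $\omega_j$ has square at most $C2^j/M$. The expected number of entries is at most $m2^{-j}$. Thus $\mathbb E\|\omega_j\|^2\le Cm/M$.

By the chain rule and Lemma D.3, the divergence is at most

$$16\kappa^2\sum_j\mathbb E\min\{1,\|\omega_j\|^2\}\le C\kappa^2Q\min\{1,m/M\}.$$

Finally, $P_\kappa$ depends on $\kappa$ only through $Q$ independent signs. Each contributes at most $C\kappa^2$ to $\mathrm{KL}(P_\kappa\|P_{-\kappa})$. ∎

## C Final Theoretical Results

### Proof of Theorem 4.1(i)

Here constants may depend on $\mu,\beta,L$. A learner that sees the data can simulate $\lceil\sqrt d\rceil$ draws per point, so it suffices to treat finite $m$.

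**Gradient estimates.** In Lemma 4.4, take

$$A=1+\frac{32L^2}\mu\Big(1+\frac{\epsilon_{\rm approx}}{\epsilon^2}\Big).$$

Then $\log(1+B)\le C\Lambda_k$. For one data point, let $G(\theta)$ be the average of $\mathbf 1_T(t)\nabla\ell(\theta)$ over its $m$ draws. The draws are independent given $z$, so the splitting (3), with $\mathbf 1_TJ$ in place of $J$, gives

$$\mathbb E\|G\|^2\le8L^2\mathcal L(\theta)+8\,\mathbb E\big\|\mathbb E[\mathbf 1_TJ^\top r\mid z]\big\|^2+\frac8m\,\mathbb E\|\mathbf 1_TJ^\top r\|^2.$$

Suppose $\mathcal L(\theta)-\mathcal L^*\le\Delta$, where $\epsilon^2\le\Delta\le1$. Then $\mathcal L(\theta)\le2$, and Lemma 4.4 gives $\operatorname{tr}\operatorname{Cov}G\le C\Psi_k$. For a unit vector $w$, the single column $Jw$ satisfies the hypotheses of the lemma with $k=1$. The same argument therefore gives $\|\operatorname{Cov}G\|_{\rm op}\le C\Psi_1$.

Since $\mathbb P(t\notin T)\le2/A$, Cauchy–Schwarz bounds the bias:

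$$\|\mathbb EG-\nabla\mathcal L(\theta)\|^2\le\frac{8L^2(\epsilon_{\rm approx}+\Delta)}A\le\frac{\mu\Delta}4.$$

**Descent.** Put $q=1-\mu/(2\beta)$ and $\Delta_i=q^i$. Let $I$ be the first index with $\Delta_I\le\epsilon^2$. At step $i<I$, set $\delta_i=2^{i-I}\delta$ and take

$$n_i=\big\lceil C\big(\Psi_k+\Psi_1\log(2/\delta_i)\big)/\Delta_i\big\rceil$$

fresh data points. Apply the estimator (1) to the resulting copies of $G(\theta_i)$, and set $\theta_{i+1}=\theta_i-\widehat G_i/\beta$.

Suppose $\mathcal L(\theta_i)-\mathcal L^*\le\Delta_i$. For $C$ large enough, with conditional probability at least $1-\delta_i$, we have $\|\widehat G_i-\mathbb EG(\theta_i)\|^2\le\mu\Delta_i/4$. Then $\|\widehat G_i-\nabla\mathcal L(\theta_i)\|^2\le\mu\Delta_i$. Smoothness and the PL condition give

$$\begin{aligned}\mathcal L(\theta_{i+1})-\mathcal L^*&\le\mathcal L(\theta_i)-\mathcal L^*-\frac{\|\nabla\mathcal L(\theta_i)\|^2}{2\beta}+\frac{\|\widehat G_i-\nabla\mathcal L(\theta_i)\|^2}{2\beta}\\&\le\Big(1-\frac\mu\beta\Big)\Delta_i+\frac{\mu\Delta_i}{2\beta}=\Delta_{i+1}.\end{aligned}$$

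Since $\sum_i\delta_i\le\delta$, the point $\theta_I$ satisfies (2). For $i<I$, we have $\Delta_i>\epsilon^2q^{-(I-1-i)}$. Hence

$$\sum_{i<I}n_i\le\frac C{\epsilon^2}\sum_{j\ge0}q^j\Big(\Psi_k+\Psi_1\big(\log\tfrac1\delta+j+2\big)\Big)\le C\,\frac{\Psi_k+\Psi_1\log(1/\delta)}{\epsilon^2}.\qquad∎$$

### Proof of Theorem 4.1(ii)

Take $C_0$ large compared with the constants of Lemma 4.5. First suppose that $d/k\ge C_0$.

**The instance.** Put $X=\min\{d/k,\epsilon_{\rm approx}/\epsilon^2\}\ge C_0$ and $Q=\lfloor\frac14\log_2X\rfloor$. Let $M$ be the largest power of two with $1025QM^2\le d/k$. Since $d/k\ge16^Q$ and $Q$ is large,

$$M\ge\frac{4^Q}{2\sqrt{1025Q}}\ge2^{Q+3}.$$

Moreover, $Q\asymp\Lambda_k$ and $kQM\asymp\sqrt{kd\Lambda_k}$.

For $\tau\in\{\pm1\}^k$, take the data law $\bigotimes_{l=1}^kP_{\tau_l\kappa}$, with any remaining coordinates uniform. Let $v_0$ now denote the velocity of the whole product at $\kappa=0$, and let $g_l$ be the field $g$ of the $l$-th factor. The model is

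$$u^\theta=v_0+\sum_{l=1}^k\theta_lg_l,\tag{12}$$

initialized at zero. It does not depend on $\tau$. By Lemma 4.5(a) and (b),

$$\mathcal L(\theta)-\mathcal L^*=H\,\Big\|\theta-\frac{\kappa\Gamma}H\,\tau\Big\|^2.$$

Multiplying every $g_l$ by $\sqrt{\mu/(2H)}$ only rescales the parameter. After this rescaling the Hessian is $\mu I$, and the Jacobian has $k$ orthogonal columns of length at most $\sqrt{\mu/(2H)}\le L$. Thus Assumptions 3.1, 3.2 and 3.4 hold. We continue with the unscaled parameter.

Set $\kappa=4\epsilon\sqrt{H/k}\,/\,\Gamma$. Then $\kappa^2\le C\epsilon^2/(kQ^2)\le\frac14$. By Lemma 4.5(c),

$$\mathcal L(0)\le k2^{Q+1}\kappa^2\le C\epsilon^2X^{1/4}\le\epsilon^2X\le\epsilon_{\rm approx}.$$

So Assumption 3.3 holds as well.

**The information.** For each draw,

$$\partial_l\ell(\theta)=2\theta_l\|g_l\|^2-2\langle g_l,y-v_0\rangle .$$

For finite $m$, the learner's input is therefore determined by the records in Lemma 4.5(e). Given the times, the records of different factors are independent. If $\tau$ and $\tau'$ differ in one coordinate, the divergence between the two laws of the input is at most $n\mathcal K$, where

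$$\mathcal K=C\kappa^2Q\min\{1,m/M\}\le\frac{C\epsilon^2}{kQ(1+M/m)}\le\frac{C\epsilon^2}{\Psi_k}.$$

For $m=\infty$, the same bound follows from the last assertion of (e).

**Testing.** Estimate $\tau_l$ by the sign of $\hat\theta_l$. Each wrong sign adds at least $\kappa^2\Gamma^2/H=16\epsilon^2/k$ to the excess loss. A learner satisfying (2) thus makes at most $k/16+\delta k<k/4$ sign errors in expectation.

By the Assouad and Pinsker inequalities, the expected number of errors for some $\tau$ is at least $\frac k2(1-\sqrt{n\mathcal K/2})$. Hence $n\mathcal K\ge\frac12$, and $n\ge c\Psi_k/\epsilon^2$.

If $d/k<C_0$, use $k'=\lfloor d/C_0\rfloor\le k$ factors. This gives the same conclusion, because $\Psi_{k'}\ge k'\ge cd$ and $\Psi_k\le Cd$.

Finally, use the construction with a single factor, which satisfies Assumption 3.4 for every $k$. Success now identifies $\tau$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-n\mathcal K}$. Since $\delta\le\frac18$, we get $n\mathcal K\ge\frac13\log(1/\delta)$, and so $n\ge c\Psi_1\log(1/\delta)/\epsilon^2$. The larger of the two lower bounds is at least half their sum. ∎

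### Proof of Theorem 4.2

**(i)** The noise $r$ is centered given $(x,t)$. By (4) with $A=\infty$,

$$\mathbb E\|\nabla\ell(\theta)\|^2\le4L^2\big(\mathcal L(\theta)+2\Phi\big).$$

Let $E_i=\mathbb E\mathcal L(\theta_i)-\mathcal L^*$. Smoothness, the PL condition and $\mathcal L^*\le1\le\Phi$ give

$$E_{i+1}\le(1-2\mu\eta_i)E_i+2\beta L^2\eta_i^2(E_i+3\Phi).$$

Take $\alpha=2/\mu$ and $\gamma=\max\{2,4\beta L^2/\mu^2\}$, and put $b=24\beta L^2\Phi/\mu^2$. Then

$$E_{i+1}\le\Big(1-\frac2{i+\gamma}\Big)E_i+\frac b{(i+\gamma)^2}.$$

By induction, $E_i\le\max\{\gamma,b\}/(i+\gamma)$.

**(ii)** Use the rescaled model (12) with $X=d/k$ and $\kappa=0$. Reduce $k$ as before if $d/k<C_0$. Then $\mathcal L(\theta)=\frac\mu2\|\theta\|^2$. Write $\tilde g=\sqrt{\mu/(2H)}\,g$. Each coordinate $\vartheta_i$ of the iterate satisfies

$$\vartheta_{i+1}=(1-2\eta_i\|\tilde g\|^2)\vartheta_i+2\eta_i\langle\tilde g,r\rangle .$$

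Put $V=\mathbb E\langle\tilde g,r\rangle^2$. By Lemma 4.5(d), $V\ge c\mu QM$. The cross term vanishes on conditioning on $(x,t)$, so

$$\mathbb E\vartheta_{i+1}^2=\big(1-2\mu\eta_i+O(\eta_i^2)\big)\mathbb E\vartheta_i^2+4\eta_i^2V.$$

We use the lemma of Chung (1954): if $a_{i+1}=(1-q/i+O(i^{-2}))a_i+(b+o(1))i^{-2}$ with $q>1$, then $ia_i\to b/(q-1)$. It gives

$$n\,\mathbb E\vartheta_n^2\to\frac{4\alpha^2V}{2\alpha\mu-1}\ge\frac{4V}{\mu^2}.$$

Thus $\lim_n n\,\mathbb E\mathcal L(\theta_n)\ge2kV/\mu\ge ckQM\ge c\Phi$. ∎

### Proof of Theorem 4.3

We modify Appendix B so that $g$ is close to the true direction of change of the velocity. Let $a\in(0,\frac16]$ be a small number, to be chosen in terms of $K$.

**The signal.** Keep the phase coordinate and the signal block of level $1$. Define, under $P_0$,

$$\phi(x,t)=\frac{\langle e_1,\operatorname{Cov}^\lambda(z,\sigma_1)\rangle}{1-t},\qquad H_0=\mathbb E_0\phi^2.$$

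The proofs of Lemma 4.5(b) and (c) show that $0\le\phi\le1/(1-t)$ and that $H_0$ is a positive finite absolute constant. By symmetry, $\phi$ is an even function of $\lambda\sigma_1\rho_1/2+\langle e_1,\xi\rangle$. It is therefore $\mathcal G$-measurable. Choose an integer $B\ge2$ such that the times with $\lambda\notin(1/B,B)$ contribute at most $aH_0$ to $\mathbb E_0\phi^2$.

**The codes.** Use $C_aM$ code blocks with $(b,N)=(M,2^{10}B^2M)$, where $M\ge8$ and $C_a$ is a large integer. Thus $\lambda_*=1/(32B)$. Choose independent log-uniform amplitudes on $[1/(64B^2),\frac14]$. For every $\lambda\in(1/B,B)$, the range of $\nu\lambda$ contains $[\lambda_*/2,8\lambda_*]$. By Lemma D.2(a), for $C_a$ large enough, some block is undecided with probability at least $1-a$.

Given $t$, the code blocks are independent of $\phi$. As in Appendix B, but weighting probabilities by $\phi^2$, we can therefore fix amplitudes and cutoffs supported in $1/B<\lambda<B$ such that $\mathbb E_0[\phi^2\mathbf 1_{\chi\ne1}]\le3aH_0$. Set

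$$g=\phi\sum_\iota\chi_\iota\big(\cos(ax_0)\,e_1+\sin(ax_0)\,w_\iota\big).$$

Then $\|g\|=\phi\chi\le1+B$. The number $H=\mathbb E_\kappa\|g\|^2$ does not depend on $\kappa$ and is at least $H_0/2$.

**Approximation.** Where $\chi=1$, we have $\|g-\phi e_1\|\le a\phi|x_0|$. Elsewhere this norm is at most $2\phi$. Given $t$, the variable $x_0$ is independent of $\phi$ and has second moment at most $1$. Hence $\mathbb E_0\|g-\phi e_1\|^2\le13aH_0$. By (10), for $\kappa^2\le a$,

$$\mathbb E_\kappa\|v_0+\kappa g-v_\kappa\|^2\le3\kappa^2(13a+4\kappa^2)H_0\le C_1a\kappa^2,\qquad C_1=51H_0.\tag{13}$$

**Information.** Where $\chi>0$, we now have $|S|\le C_a$, $|R|\ge c_a\sqrt M$ and $1-t\ge c_a$. Identity (11) holds with $ax_0$ in place of $x_0$. The entries of $\omega_1$ become $\psi/(a(1-t))$, so $\|\omega_1\|^2\le C_am/M$ for every choice of the times. The proof of Lemma 4.5(e) gives divergence at most $C_a\kappa^2\min\{1,m/M\}$ per data point, whatever the law of the times.

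**Testing.** One copy has dimension at most $C_aM^2$. Take $k$ copies with $M\ge c_a\sqrt{d/k}$, reducing $k$ by a factor depending on $a$ if necessary. Use the model (12) with $\kappa^2=\epsilon^2/(C_1ak)$.

For $C_K$ large in terms of $a$, we have $\kappa^2\le a$ and $\mathcal L(0)\le4k\kappa^2\le1$. The rescaled model also satisfies Assumptions 3.1, 3.2 and 3.4. By (13), $\mathcal L^*\le\mathcal L(\kappa\tau)\le\epsilon^2$.

If $\mathcal L(\hat\theta)\le K\epsilon^2$, the triangle inequality gives

$$H\|\hat\theta-\kappa\tau\|^2\le4K\epsilon^2=4KC_1ak\kappa^2.$$

Choose $a$ so that $8KC_1a/H_0\le1/16$. Then success leaves at most $k/16$ wrong signs. As before, Assouad's lemma gives

$$n\ge\frac{c_a}{\kappa^2}\max\Big\{1,\frac Mm\Big\}\ge\frac{k+\sqrt{kd}/m}{C_K\,\epsilon^2}.\qquad∎$$

## D Intermediate Lemmas

**Lemma D.1 (Posterior martingales).** Let $z$ be bounded, let $h$ be a square-integrable random vector, and let $\xi\sim\mathcal N(0,I)$ be independent of $(z,h)$. Then

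$$\int_0^\infty2\lambda\,\mathbb E\|\operatorname{Cov}^\lambda(h,z)\|_F^2\,d\lambda\le\mathbb E\|h-\mathbb Eh\|^2.$$

If $h$ is bounded, the integral over $[0,\lambda_0]$ equals $\mathbb E\|\mathbb E^{\lambda_0}h-\mathbb Eh\|^2$.

*Proof.* This is the standard stochastic localization identity. Let $Y_s=sz+B_s$, where $B$ is an independent Brownian motion. Given the path up to time $s$, the posterior is the prior tilted by $\exp(\langle z,Y_s\rangle-s\|z\|^2/2)$. The process $W_s=Y_s-\int_0^s\mathbb E[z\mid Y_u]\,du$ is a Brownian motion. For bounded $h$, Itô's formula gives

$$d\,\mathbb E[h\mid Y_s]=\operatorname{Cov}(h,z\mid Y_s)\,dW_s.\tag{14}$$

Jointly with $(z,h)$, the vector $Y_{\lambda^2}/\lambda$ has the law of $\lambda z+\xi$. Itô's isometry gives the equality, and Jensen's inequality gives the bound. For unbounded $h$, truncate and apply Fatou's lemma. The conditional covariances converge in $L^2$ because $z$ is bounded. ∎

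**Lemma D.2 (Time spent near decoding).** Let $b,N$ be integers with $8\le b\le N/8$. There is a set $\mathcal C\subset\{\pm1\}^N$ of size $\lceil e^b\rceil$ whose distinct elements have inner product at most $N/2$.

Let $\zeta=\mathbf C+U/128$, where $\mathbf C$ is uniform on $\mathcal C$ and $U$ is independent and uniform on $[-1,1]^N$. Call the observation $\lambda\zeta+\xi$ *undecided with leader* $\mathbf c$ if the posterior probability of $\mathbf C=\mathbf c$ lies in $(\frac78,\frac{15}{16})$. Let $f(\lambda)$ be the probability that it is undecided, and put $\lambda_*=\sqrt{b/N}$.

(a) We have $\displaystyle\int_{\lambda_*/2}^{8\lambda_*}f(\lambda)\,\frac{d\lambda}\lambda\ge\frac cb$.

(b) If the observation is undecided with leader $\mathbf c$, then every possible value of $\zeta$ satisfies $|\langle\mathbf c,\zeta-\mathbb E^\lambda\zeta\rangle|\ge N/64$.

*Proof.* By Hoeffding's inequality, each chosen codeword excludes at most an $e^{-N/8}$ fraction of $\{\pm1\}^N$. A greedy choice therefore produces $\mathcal C$.

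(a) Let $Y_s=s\zeta+B_s$ and $p_s(\mathbf c)=\mathbb P(\mathbf C=\mathbf c\mid Y_s)$. Fix a smooth function $F:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac78]$ and $1$ on $[\frac{15}{16},1]$. Put $Z_s=\sum_{\mathbf c}F(p_s(\mathbf c))$. At most one summand is nonzero. Note that $\mathbb E\max_{\mathbf c}p_s(\mathbf c)$ is the success probability of the optimal decoder.

At $s_0=b/(4N)$, the mutual information between $\mathbf C$ and $Y_{s_0}$ is at most $s_0\mathbb E\|\zeta\|^2/2\le b/4$. By Fano's inequality, the success probability is at most $\frac14+\frac{\log2}8$. Markov's inequality gives $\mathbb EZ_{s_0}\le\frac87(\frac14+\frac{\log2}8)<0.4$.

At $s_1=64b/N$, decode by the largest inner product with $Y_{s_1}$. A competitor $\mathbf c'$ has Hamming distance $h\ge N/4$ from $\mathbf C$. Given $(\mathbf C,U)$, the variable $\langle\mathbf C-\mathbf c',Y_{s_1}\rangle$ is Gaussian, with mean at least $s_1h$ and variance $4s_1h$. It is nonpositive with probability at most $e^{-s_1h/8}\le e^{-2b}$. A union bound gives decoding error at most $e^{-b}$. By Markov's inequality, $\mathbb EZ_{s_1}\ge1-16e^{-b}>0.9$.

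By (14), each $p_s(\mathbf c)$ is a martingale whose quadratic variation grows at rate at most $N$. Also, $F''$ vanishes outside $(\frac78,\frac{15}{16})$. Itô's formula gives

$$\tfrac12\le\mathbb EZ_{s_1}-\mathbb EZ_{s_0}\le CN\int_{s_0}^{s_1}f(\sqrt s)\,ds\le Cb\int_{\lambda_*/2}^{8\lambda_*}f(\lambda)\,\frac{d\lambda}\lambda .$$

The last step uses $ds=2\lambda^2\,d\lambda/\lambda$ and $\lambda^2\le64b/N$.

(b) The variable $\langle\mathbf c,\mathbf C\rangle/N$ equals $1$ with posterior probability $q\in(\frac78,\frac{15}{16})$. Otherwise it lies in $[-1,\frac12]$. Its posterior mean lies in $[2q-1,\frac{1+q}2]\subset[\frac34,\frac{31}{32}]$. Every possible value is therefore at distance at least $\frac1{32}$ from that mean. Adding $U/128$ changes the value and the mean by at most $\frac1{128}$ each, leaving a distance of at least $\frac1{64}$. ∎

**Lemma D.3 (A biased sign in Gaussian noise).** Let $R_\kappa$ be the law of $V=\sigma\omega+\xi$. Here $\omega$ is fixed, $\sigma=\pm1$ has mean $\kappa\in[-\frac12,\frac12]$, and $\xi\sim\mathcal N(0,I)$ is independent of $\sigma$. Then

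$$\mathrm{KL}(R_\kappa\|R_{-\kappa})\le16\kappa^2\min\{1,\|\omega\|^2\}.$$

*Proof.* The density of $R_\kappa$ with respect to $R_0$ is $1+\kappa\tanh\langle\omega,V\rangle$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(R_\kappa\|R_{-\kappa})\le8\kappa^2\,\mathbb E_0\tanh^2\langle\omega,V\rangle\le8\kappa^2\min\{1,\|\omega\|^2+\|\omega\|^4\}.$$

The right side is at most $16\kappa^2\min\{1,\|\omega\|^2\}$. ∎
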